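# Deep Local Learning Converges Linearly without Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning replaces global back-propagation (BP) with one loss per gradient-isolated module. For two modules and a Polyak–Łojasiewicz (PL) output loss, Yang et al. (2024) bound the output error by a contracting term plus the accumulated mismatch between local and true gradients. Their bound gives convergence when this mismatch is known to be small along the trajectory. We show that, at any depth, the mismatch may be an arbitrarily large multiple $\rho$ of the local gradient. If the output loss is $C^2$ and the mismatch of every module vanishes at its minimizers, the last iterate converges linearly, at a rate independent of depth. The hidden losses need only be smooth and bounded below. These conditions are also necessary for the output error and the mismatches to decay geometrically, and they can be stated through gradient norms alone. For $\rho\ge2$ and large condition number $\kappa$, the iteration complexity at high accuracy $\delta$ is $\Theta(\rho^2\kappa^2\log(1/\delta))$, with a lower bound that holds for every deterministic gradient-isolated first-order method.

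## 1. Introduction

Training with BP forces every layer to wait for a signal from the output and to store its activations until that signal arrives. Local learning removes both constraints by cutting a network into modules, each trained by its own loss (Nøkland & Eidnes, 2019; Belilovsky et al., 2019; 2020). The hidden modules then no longer follow the gradient of the loss that matters at inference.

Yang et al. (2024, Theorem 3.3) quantify this defect for two modules. Let $F$ be the optimality gap of the output loss, assumed smooth and $\mu$-PL, and let $\epsilon^{(i)}=\nabla_{\theta_1}\mathcal L_2-\nabla_{\theta_1}\mathcal L_1$ at iteration $i$. For suitable learning rates they prove

$$F^{(i+1)}\le(1-\alpha\mu)F^{(i)}+\alpha\|\epsilon^{(i)}\|^2,\qquad \alpha=\eta_1/2. \tag{1}$$

This motivates their successive gradient reconciliation (SGR), which penalizes the mismatch between neighboring modules. However, Eq. (1) does not say when $\epsilon^{(i)}$ becomes small. The general theory of biased gradients answers this when the relative error is below one. For arbitrary errors that threshold cannot be raised, because a larger error can reverse the gradient.

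In this paper, we show that local learning has no such threshold for linear convergence. Its errors are not arbitrary: each module descends a loss that is bounded below and does not depend on later parameters. This structure lets us transfer the PL inequality from the output loss to the hidden losses. A weighted sum of all the losses then contracts, even during phases in which the output loss increases. Our contributions are as follows:

- We prove last-iterate linear convergence at any depth and for any finite relative mismatch. Only the part of the mismatch not explained by the local gradient, or present at the minimizers, produces an error floor (Theorem 3.4).
- We give a necessary and sufficient condition for geometric decay of the output error and the mismatches (Theorem 3.5).
- We extend Eq. (1), under its own assumptions, to an inequality that discounts any multiple of the local gradient (Proposition 3.7).
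- We prove that our rate is optimal up to a constant. An exponential dependence of the prefactor on depth is unavoidable for the gradient iteration (Theorem 3.8 and Proposition 3.9).

## 2. Related Work

Our analysis combines the theory of inexact gradients with the geometry of PL functions.

**Local learning.** The closest result is Eq. (1). Belilovsky et al. (2020) prove stationarity of decoupled greedy learning, assuming that the output distribution of the previous module converges summably. Wu et al. (2026) establish a local PL inequality for each layer of Forward-Forward and deduce linear convergence to a plateau. We assume neither convergence nor a PL inequality for hidden modules.

**Inexact gradients.** Linear convergence under relative errors smaller than one is classical (Polyak, 1987). Ajalloeian & Stich (2020) allow a bias $b$ with $\|b\|^2\le m\|\nabla f\|^2+\zeta^2$ for $m<1$, and Demidovich et al. (2023) compare and unify such conditions. These analyses use the objective itself as the Lyapunov function. Weighted Lyapunov functions for cascades are standard (Vidyasagar, 1980), as is transient growth in triangular linear systems (Trefethen & Embree, 2005; Ariq & Wiest, 2026).

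**PL geometry and lower bounds.** Our transfer step adapts the passage from error bounds to the PL inequality (Luo & Tseng, 1993; Karimi et al., 2016). It also uses the manifold structure of the minimizers of a $C^2$ PL function (Rebjock & Boumal, 2024). Our hard instance follows the chain constructions of Carmon et al. (2020), scaled geometrically as in the $\Omega(\kappa\log(1/\delta))$ bound of Yue et al. (2023). A $\kappa^2$ barrier is also known for the different class defined by restricted secant and upper error bound conditions (Guille-Escuret et al., 2022).

## 3. Method

Sec. 3.1 states the convergence theorem and the exact criterion. Sec. 3.2 connects them to SGR, and Sec. 3.3 connects them to Eq. (1). Sec. 3.4 gives the lower bounds. All proofs are in the appendix.

### 3.1. Theoretical Result

Consider $K\ge2$ modules $x_k=f_k(x_{k-1},\theta_k)$ with finite-dimensional parameters. The local loss $\mathcal L_k$ depends only on $\theta_{\le k}=(\theta_1,\dots,\theta_k)$. One iteration performs

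$$\theta_k^{(i+1)}=\theta_k^{(i)}-\eta_k\nabla_{\theta_k}\mathcal L_k\big(\theta_{<k}^{(i+1)},\theta_k^{(i)}\big),\qquad k=1,\dots,K. \tag{2}$$

For $K=2$ this is the iteration behind Eq. (1). Define the local gradients and the mismatches by

$$g_k=\nabla_{\theta_k}\mathcal L_k,\qquad g=(g_1,\dots,g_K),\qquad \epsilon_k=\nabla_{\theta_{<k}}\mathcal L_k-g_{<k}\quad(k\ge2).$$

Let $F=\mathcal L_K-\inf\mathcal L_K$ and $S=\{F=0\}$. Then $\nabla F=g+(\epsilon_K,0)$. A superscript $(i)$ denotes evaluation at $\theta^{(i)}$.

**Assumption 3.1 (PL condition).** There is $\mu>0$ with $\|\nabla F\|^2\ge\mu F$ everywhere.

**Assumption 3.2 (Lipschitz gradients).** Every $\mathcal L_k$ is bounded below and has an $L$-Lipschitz gradient.

We write $\kappa=L/\mu$. Since $\|\nabla F\|^2\le2LF$, we may assume $\kappa\ge1/2$.

**Assumption 3.3 (Relative mismatch).** There are $\rho,\zeta\ge0$ such that:

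- (a) $\|\epsilon_K\|\le\rho\|g\|+\zeta$ everywhere;
- (b) $\|\nabla\mathcal L_k(s)\|\le\zeta$ for all $k$ and all $s\in S$;
- (c) $|\mathcal L_k(s)-\mathcal L_k(s')|\le\zeta\|s_{\le k}-s'_{\le k}\|$ for all $k$ and all $s,s'\in S$.

No upper bound is placed on $\rho$. Condition (c) follows from (b) if $S$ is convex, or if $\zeta=0$ and $\mathcal L_K$ is $C^2$ (Lemma A.2).

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold and let $\eta_k=\eta\in(0,1/L]$ for all $k$. Put*

$$M=2048\,\kappa^2(1+\rho)^2,\qquad \gamma=\frac{\eta L}{128\,\kappa^2(1+\rho)^2}.$$

*Then, from every initial point and for every $i\ge0$,*

$$F^{(i)}\le\frac{\big((1+\rho)\|g^{(i)}\|+\zeta\big)^2}{\mu}\le M^{K+1}\Big[(1-\gamma)^iF^{(0)}+\frac{\zeta^2}{\mu}\Big]. \tag{3}$$

*Moreover,*

$$\limsup_{T\to\infty}\frac1T\sum_{i<T}F^{(i)}\le\frac{\zeta^2}{\mu}. \tag{4}$$

*The same holds if $\theta_{<k}^{(i+1)}$ is replaced by $\theta_{<k}^{(i)}$ in Eq. (2), that is, with one forward pass per iteration.*

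Unlike Eq. (1), the right side of Eq. (3) contains no unknown quantity from the trajectory. For $\zeta=0$ and $\eta=1/L$, the gap falls below $\delta F^{(0)}$ after

$$128\,\kappa^2(1+\rho)^2\big[\log(1/\delta)+(K+1)\log M\big] \tag{5}$$

iterations. For a given $\rho$, depth therefore costs an additive delay and does not change the rate.

The proof uses (a) only through $\|\nabla F\|\le(1+\rho)\|g\|+\zeta$. Hence $F$ may be replaced throughout by any $L$-smooth PL function $\Phi$ with minimum zero that satisfies this inequality, with $S=\{\Phi=0\}$ in (b) and (c). A choice $\Phi\ge F$ is useful when only some minimizers of the output loss are stationary for the hidden losses.

For $\zeta=0$ the hypotheses are exactly the right ones.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, let $\mathcal L_K$ be $C^2$, and let $\eta_k=\eta\in(0,1/L]$. The following are equivalent.*

1. *There are $C>0$ and $q\in(0,1)$ such that $F^{(i)}+\sum_k\|\epsilon_k^{(i)}\|^2\le Cq^iF^{(0)}$ for all $i\ge0$ and all initial points.*
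2. *Every $\epsilon_k$ vanishes on $S$, and $\|\epsilon_K\|\le\rho\|g\|$ everywhere for some finite $\rho$.*
3. *There is $C'$ such that $\max_k\|\nabla\mathcal L_k\|\le C'\|\nabla F\|$ and $\|\nabla F\|\le C'\|g\|$ everywhere.*

*If $K=2$ and $S$ is a single point, the mismatch term may be deleted from statement 1.*

Statement 3 involves no angles. Thus the directions of the local gradients can affect the speed of convergence, but they do not decide whether it is linear. The smallness of $\epsilon^{(i)}$, which Eq. (1) takes as input, is here a conclusion.

### 3.2. Reconciliation between Neighboring Modules

SGR controls neighboring mismatches, so we also express our conditions through

$$r_k=\nabla_{\theta_{<k}}\mathcal L_k-\nabla_{\theta_{<k}}\mathcal L_{k-1},\qquad 2\le k\le K.$$

With fixed classifier heads, the chain rule gives

$$\|r_k\|\le\Big\|\frac{\partial x_{k-1}}{\partial\theta_{<k}}\Big\|\sqrt{\mathcal L_k^{SGR}},\qquad \mathcal L_k^{SGR}=\Big\|\frac{\partial\mathcal L_k}{\partial x_{k-1}}-\frac{\partial\mathcal L_{k-1}}{\partial x_{k-1}}\Big\|^2,$$

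where $\mathcal L_k^{SGR}$ is the penalty of Yang et al. (2024).

**Proposition 3.6.** *Suppose that $\|r_k\|\le\rho_k\|g\|+\zeta_k$ everywhere and $\|r_k\|\le\zeta_k$ on $S$. Then (a) and (b) of Assumption 3.3 hold with $\rho=\sum_k\rho_k$ and $\zeta=\sum_k\zeta_k$.*

Yang et al. (2024, Proposition 3.4) recover the BP gradient at points where all SGR penalties vanish. For linear convergence with a $C^2$ output loss, it suffices that the $r_k$ vanish at the minimizers and are bounded by some multiple of $\|g\|$ elsewhere.

### 3.3. Relation to the Two-Layer Bound

Theorem 3.4 uses assumptions on the hidden losses that Eq. (1) does not need. The next inequality uses none, and it contains Eq. (1) with the same constants.

**Proposition 3.7.** *Let Assumption 3.1 hold. Let $\nabla F$ be $L$-Lipschitz, and let $L'$ and $L''$ be the Lipschitz constants of $\nabla_{\theta_{<K}}F$ in $\theta_{<K}$ and of $\nabla_{\theta_K}F$ in $\theta_K$. Let the hidden modules move by any vector $d$, after which module $K$ follows Eq. (2). Choose $\sigma,\tau\ge0$ and $\alpha>0$ with*

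$$b:=\alpha\big(1+(1+\tau)\sigma^2\big)\le\beta/2,\qquad \beta:=\eta_K(1-L''\eta_K/2).$$

*Then the new gap $F^+$ satisfies*

$$F^+\le(1-\alpha\mu)F+(1+\tau)\alpha\big(\|\epsilon_K\|^2-\sigma^2\|g\|^2\big)+\mathcal E, \tag{6}$$

$$\mathcal E=\big(b-(2-\tau)\alpha\big)\|g_{<K}\|^2+\Big(\frac{L'}2+2bL^2\Big)\|d\|^2+\frac{\|d+2\alpha g_{<K}\|^2}{2\tau\alpha}.$$

*For $\tau=0$ we require $d=-2\alpha g_{<K}$ and omit the last term.*

*In particular, let $K=2$ and $\eta_1,\eta_2\in(0,2/L)$, and let Assumptions 3.1, 3.2 and 3.3(a) hold. Then $\limsup_iF^{(i)}\le\zeta^2/\mu$, and $\sum_iF^{(i)}<\infty$ if $\zeta=0$.*

To recover Eq. (1), take $K=2$, $\sigma=\tau=0$ and $\alpha=\eta_1/2$. Then

$$\mathcal E=-\tfrac{\eta_1}2\big(1-L'\eta_1-2L^2\eta_1^2\big)\|g_1\|^2.$$

The learning-rate conditions of Yang et al. (2024) imply $\beta\ge\eta_1$ and $\mathcal E\le0$.

If $K=2$, $\rho<1$ and $\zeta=0$, take instead $\sigma=\rho$, $\tau=0$, $\eta_1=2\alpha=(1-\rho^2)/(5L)$ and $\eta_2=1/L$. Again $\mathcal E\le0$, so $F$ contracts by the factor $1-(1-\rho^2)/(10\kappa)$. This is the familiar regime, with complexity linear in $\kappa$.

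### 3.4. Justification

We now show that the passage from $\kappa$ to $\kappa^2$ at $\rho=1$ is real. Call a deterministic method *gradient-isolated* if it starts at $\theta_1^{(0)}=0$ and chooses $\theta_1^{(i+1)}$ from the values and gradients of $\mathcal L_1$ at $\theta_1^{(0)},\dots,\theta_1^{(i)}$. The other modules may follow any rule. This covers greedy training, momentum, adaptive learning rates and SGR, all with full gradients.

**Theorem 3.8.** *Let $K\ge2$, $\kappa\ge1/2$ and $\rho>1$, and suppose that $\omega:=384/(\kappa(\rho-1))<1$. For every gradient-isolated method and every $T$, there is a problem satisfying Assumptions 3.1–3.3 with $\zeta=0$ and quadratic $\mathcal L_K$ on which*

$$F^{(T)}\ge\tfrac12(1-\omega^2)^TF^{(0)}>0.$$

For $\rho\ge2$ and $\omega^2\le1/2$, reaching $\delta F^{(0)}$ therefore takes $\Omega(\rho^2\kappa^2\log(1/(2\delta)))$ iterations. This matches Eq. (5) up to an absolute constant whenever $\delta\le M^{-K-1}$. The remaining features of Theorem 3.4 are also needed.

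**Proposition 3.9.** *Consider Eq. (2) with any common learning rate $\eta\in(0,1/L]$.*

1. *For every $K\ge125$ there is a quadratic problem satisfying Assumptions 3.1–3.3, with $\zeta=0$ and with $L,\mu,\rho$ independent of $K$, on which $F^{(t)}\ge e^{K/250}F^{(0)}/16>0$ for some initial point and some $t\ge K/(1000\eta)$.*
2. *For every $\zeta$, there is a problem satisfying Assumptions 3.1–3.3 on which Eq. (4) is an equality.*
3. *Without condition (b), convergence can be sublinear, even for $K=2$, $\zeta=0$ and analytic losses.*

## 4. Conclusion

Local learning tolerates far more gradient mismatch than the general theory of biased gradients suggests. When the mismatches vanish at the minimizers of a $C^2$ PL output loss, any finite relative mismatch gives linear convergence at any depth. The cost of leaving the small-mismatch regime is a quadratic dependence on the condition number, which no deterministic gradient-isolated first-order method avoids. Mini-batch noise and the effect of reconciliation penalties on $\rho$ and $\zeta$ are natural next questions.

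## Impact Statement

This work is theoretical, and we see no specific ethical concern arising from it.

## A. Proof of Theorem 3.4

We state four lemmas, prove them, and then prove the theorem. Throughout,

$$R=1+\rho,\qquad a_0=\zeta^2/R^2,\qquad a_k=\|g_k\|^2\ \ (k\ge1),\qquad \Sigma_k=a_0+\dots+a_k.$$

Condition (a) gives

$$\|\nabla F\|\le R\|g\|+\zeta. \tag{7}$$

Write one iteration as $\theta^+=\theta+d$ with $d_k=-\eta u_k$. Both versions of Eq. (2) satisfy

$$\|u_k-g_k(\theta)\|\le L\|d_{<k}\|. \tag{8}$$

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, $S$ is nonempty and connected, and*

$$\operatorname{dist}(\theta,S)\le2\sqrt{F(\theta)/\mu}\le\tfrac2\mu\|\nabla F(\theta)\|.$$

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, condition (b) implies (c) if $S$ is convex, or if $\zeta=0$ and $F$ is $C^2$.*

**Lemma A.3 (PL transfer).** *Under Assumptions 3.1–3.3, for each $k$ there is a $\zeta$-Lipschitz function $c_k$ of $\theta_{\le k}$ such that, everywhere,*

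$$\|\nabla\mathcal L_k\|\le4\kappa\big(R\|g_{\le k}\|+\zeta\big),\qquad |\mathcal L_k-c_k|\le15.4\,\frac{\kappa^2R^2}{L}\,\Sigma_k. \tag{9}$$

**Lemma A.4.** *Under Assumption 3.2, for $\eta\le1/L$,*

$$\|d_{<k}\|^2\le2\eta^2\sum_{j=1}^{k-1}3^{k-1-j}a_j\qquad(1\le k\le K+1), \tag{10}$$

$$\mathcal L_k(\theta^+)-\mathcal L_k(\theta)\le-\tfrac\eta2a_k+\|\nabla\mathcal L_k\|\,\|d_{<k}\|+L\|d_{<k}\|^2. \tag{11}$$

*Proof of Lemma A.1.* This is the standard gradient-flow argument (Karimi et al., 2016). Along $\dot\theta=-\nabla F(\theta)$ we have $\dot F\le-\mu F$. While $F>0$, we also have $\frac{d}{dt}\sqrt F\le-\frac{\sqrt\mu}2\|\dot\theta\|$. The length of the trajectory after time $t$ is therefore at most $2e^{-\mu t/2}\sqrt{F(\theta(0))/\mu}$.

So the flow converges to a point of $S$, and the first inequality follows. The second is Assumption 3.1. The convergence is locally uniform in $\theta(0)$, so the limit map is continuous. It maps the whole space onto $S$, which is therefore connected. ∎

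*Proof of Lemma A.2.* If $S$ is convex, integrate $\nabla\mathcal L_k$ along the segment from $s$ to $s'$, and recall that $\mathcal L_k$ depends only on the first $k$ blocks.

In the second case, $S$ is locally a $C^1$ manifold. This is due to Rebjock & Boumal (2024), and we include an argument. Fix $\bar s\in S$, let $H=\nabla^2F(\bar s)$, and let $\Pi$ be the orthogonal projector onto the range of $H$. By the implicit function theorem, $\mathcal M=\{\Pi\nabla F=0\}$ is a $C^1$ manifold near $\bar s$, and it contains $S$.

For $\theta\in\mathcal M$, let $s$ be a nearest point of $S$. As $\theta\to\bar s$,

$$\nabla F(\theta)=(I-\Pi)\nabla F(\theta)=(I-\Pi)H(\theta-s)+o(\|\theta-s\|)=o(\|\theta-s\|).$$

By Lemma A.1 this forces $\theta=s$ near $\bar s$. Hence $S=\mathcal M$ locally. Since $\nabla\mathcal L_k=0$ on $S$, the function $\mathcal L_k$ is locally constant on $S$. It is constant because $S$ is connected. ∎

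*Proof of Lemma A.3.* Fix $\theta_{\le k}$ and put $D_k=\inf_{s\in S}\|\theta_{\le k}-s_{\le k}\|$. A smooth function that is bounded below has points of arbitrarily small gradient. Given $t>0$, we can therefore choose $\theta_{k+1},\dots,\theta_K$, in this order, so that $\|g_j\|\le t$ for all $j>k$. A later choice does not change an earlier $g_j$.

Apply Lemma A.1 and Eq. (7) at the resulting point, and let $t\to0$. This gives

$$D_k\le\tfrac2\mu\big(R\|g_{\le k}\|+\zeta\big)\le\tfrac{2\sqrt2R}{\mu}\sqrt{\Sigma_k}. \tag{12}$$

By (b), $\|\nabla\mathcal L_k\|\le\zeta+LD_k$. The first claim follows from Eq. (12) and $1+2\kappa\le4\kappa$.

For the second claim, use the extension of McShane (1934):

$$c_k(\theta)=\inf_{s\in S}\big\{\mathcal L_k(s)+\zeta\|\theta_{\le k}-s_{\le k}\|\big\}.$$

It is finite and $\zeta$-Lipschitz, and by (c) it equals $\mathcal L_k$ on $S$. For $s\in S$ and $r=\|\theta_{\le k}-s_{\le k}\|$, condition (b) and smoothness give

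$$|\mathcal L_k(\theta)-c_k(\theta)|\le|\mathcal L_k(\theta)-\mathcal L_k(s)|+|c_k(s)-c_k(\theta)|\le2\zeta r+\tfrac L2r^2.$$

Let $r\to D_k$, and use Eq. (12), $\zeta\le R\sqrt{\Sigma_k}$ and $1/\mu\le2\kappa^2/L$. The result is at most $(8\sqrt2+4)\kappa^2R^2\Sigma_k/L$, and $8\sqrt2+4<15.4$. ∎

*Proof of Lemma A.4.* By Eq. (8) and $\eta L\le1$, we have $\|d_k\|^2\le2\eta^2a_k+2\|d_{<k}\|^2$. Hence $\|d_{\le k}\|^2\le3\|d_{<k}\|^2+2\eta^2a_k$, and Eq. (10) follows by induction.

Smoothness gives

$$\mathcal L_k(\theta^+)-\mathcal L_k(\theta)\le\|\nabla\mathcal L_k\|\,\|d_{<k}\|+\tfrac L2\|d_{<k}\|^2-\eta\langle g_k,u_k\rangle+\tfrac\eta2\|u_k\|^2.$$

The last two terms equal $-\frac\eta2a_k+\frac\eta2\|u_k-g_k\|^2$. By Eq. (8), this is at most $-\frac\eta2a_k+\frac L2\|d_{<k}\|^2$. ∎

*Proof of Theorem 3.4.* Put $P=4\kappa R\ge2$, so that $M=128P^2\ge512$. Define

$$w_k=M^{K-k}\ \ (0\le k\le K),\qquad Q=\sum_{k=1}^Kw_ka_k,\qquad Z=w_0a_0,$$

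$$W=\sum_{k=1}^Kw_k\mathcal L_k,\qquad V=\sum_{k=1}^Kw_k(\mathcal L_k-c_k).$$

Note that $Z$ is a constant and that none of these quantities depends on $\eta$.

**Step 1: $W$ and $V$ descend.** Let $B_k=\sum_{j=0}^{k-1}3^{k-1-j}a_j$. Eqs. (9) and (10) give

$$\|\nabla\mathcal L_k\|^2\le2P^2(a_k+B_k),\qquad \|d_{<k}\|^2\le2\eta^2B_k,\qquad \|d_{\le k}\|^2\le2\eta^2(a_k+3B_k).$$

Also $\zeta^2\le P^2B_k$. By Young's inequality and $\eta L\le1$,

$$\begin{aligned}
\|\nabla\mathcal L_k\|\,\|d_{<k}\|&\le\tfrac\eta8(a_k+B_k)+8\eta P^2B_k,\\
\zeta\|d_{\le k}\|&\le\tfrac\eta8(a_k+3B_k)+4\eta P^2B_k,\\
L\|d_{<k}\|^2&\le2\eta B_k.
\end{aligned}$$

Substituting into Eq. (11),

$$\mathcal L_k(\theta^+)-\mathcal L_k(\theta)+\zeta\|d_{\le k}\|\le-\tfrac\eta4a_k+15\eta P^2B_k.$$

Summing a geometric series gives $\sum_{k=1}^Kw_kB_k\le(Q+Z)/(M-3)$, and $15P^2/(M-3)\le1/8$. Since $c_k$ is $\zeta$-Lipschitz in $\theta_{\le k}$, we obtain both

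$$W^+\le W-\tfrac\eta8(Q-Z)\qquad\text{and}\qquad V^+\le V-\tfrac\eta8(Q-Z). \tag{13}$$

**Step 2: bounds on $V$.** We have $\sum_{k=1}^Kw_k\Sigma_k\le\frac M{M-1}(Q+Z)$. Eq. (9) therefore gives

$$|V|\le A(Q+Z),\qquad A:=\frac{16\kappa^2R^2}{L}=\frac M{128L}. \tag{14}$$

We claim that $V\ge-2AZ$ everywhere. Suppose instead that $V\le-2AZ-t$ at some point, with $t>0$. Then Eq. (14) gives $Q-Z\ge t/A$ there, so $V^+\le V$ by Eq. (13). By induction, $Q-Z\ge t/A$ along the whole trajectory from that point. Eq. (13) now sends $W$ to $-\infty$, which contradicts Assumption 3.2.

**Step 3: contraction.** Put $U=V+2AZ\ge0$. By Eq. (14), $U\le A(Q+3Z)$. Since $\gamma=\eta/(8A)\in(0,1)$, Eq. (13) yields

$$U^+-4AZ\le(1-\gamma)(U-4AZ). \tag{15}$$

Eq. (13) also holds for a step of size $1/L$ from any point. Since $U\ge0$ after that step, we have everywhere

$$Q\le Z+8LU. \tag{16}$$

By (b) and Lemma A.1, for $k\ge1$,

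$$a_k\le\big(\zeta+L\operatorname{dist}(\theta,S)\big)^2\le2\zeta^2+8\kappa^2\mu F.$$

Moreover, $\sum_{k=1}^Kw_k\le M^K/(M-1)$ and $M-1\ge8\kappa^2R^2\ge2R^2$. Hence $Q^{(0)}\le Z+M^K\mu F^{(0)}/R^2$, and so

$$U^{(0)}-4AZ\le AM^K\mu F^{(0)}/R^2.$$

Combining this with Eqs. (15) and (16) and $8LA=M/16$,

$$Q^{(i)}+Z\le\Big(2+\frac M4\Big)Z+\frac{M^{K+1}}{16R^2}(1-\gamma)^i\mu F^{(0)}\le\frac{M^{K+1}}{2R^2}\Big(\zeta^2+(1-\gamma)^i\mu F^{(0)}\Big).$$

Finally, $\mu F\le(R\|g\|+\zeta)^2\le2R^2(Q+Z)$ by Assumption 3.1 and Eq. (7). This proves Eq. (3).

**Step 4: the average floor.** By Eqs. (3) and (9), every $\|\nabla\mathcal L_k\|$ is bounded along the trajectory. We show by induction on $k$ that the time average of $a_k$ tends to zero for $k\ge1$.

Assume this for $1\le j<k$. By Eq. (10) and Cauchy–Schwarz, the averages of $\|d_{<k}\|^2$ and $\|d_{<k}\|$ tend to zero. Sum Eq. (11) over $i<T$, divide by $T$, and use that $\mathcal L_k$ is bounded below. This gives the claim for $k$. Eq. (4) now follows from $\mu F\le(R\|g\|+\zeta)^2$. ∎

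## B. Proof of Theorem 3.5

**Statements 2 and 3 are equivalent.** On $S$ we have $\nabla F=0$. Hence all $\epsilon_k$ vanish on $S$ if and only if all $\nabla\mathcal L_k$ do: either condition forces $g=0$ on $S$, and then $\nabla_{\theta_{\le k}}\mathcal L_k=(\epsilon_k,0)$.

If all $\nabla\mathcal L_k$ vanish on $S$, Lemma A.1 gives

$$\|\nabla\mathcal L_k\|\le L\operatorname{dist}(\theta,S)\le2\kappa\|\nabla F\|.$$

Conversely, any bound of this form makes them vanish on $S$. The remaining conditions are equivalent because $\|\epsilon_K\|$ and $\|\nabla F\|$ differ by at most $\|g\|$.

**Statement 2 implies statement 1.** By the preceding argument and Lemma A.2, Assumption 3.3 holds with $\zeta=0$. Eq. (9) gives $\|\epsilon_k\|\le\|\nabla\mathcal L_k\|+\|g\|\le(4\kappa+1)R\|g\|$. Now apply Eq. (3).

**Statement 1 implies statement 2.** Taking $i=0$ and $\theta^{(0)}\in S$ shows that every $\epsilon_k$ vanishes on $S$.

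Choose $n$ with $Cq^n\le1/4$. By Eq. (10), each step has length at most a constant times $\|g\|$, and $g$ is $\sqrt KL$-Lipschitz. Hence $\|\theta^{(n)}-\theta^{(0)}\|\le C_2\|g^{(0)}\|$, with $C_2$ independent of the initial point.

Since $\|\nabla F\|^2\le2LF$, the function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. Therefore

$$\tfrac12\sqrt{F^{(0)}}\le\sqrt{F^{(0)}}-\sqrt{F^{(n)}}\le\sqrt{L/2}\,C_2\|g^{(0)}\|.$$

This gives $\|\nabla F\|\le2LC_2\|g\|$ at every point, so $\rho=1+2LC_2$ works.

Finally, let $K=2$ and $S=\{s\}$, and assume only $F^{(i)}\le Cq^iF^{(0)}$. Then $s$ is a fixed point of Eq. (2), so $g(s)=0$ and $\epsilon_2(s)=0$. The derivation of $\rho$ above used only the bound on $F$. ∎

## C. Proof of Proposition 3.6

Pad each $r_j$ with zeros. For $k<K$, telescoping gives

$$\nabla_{\theta_{\le k}}\mathcal L_K-\nabla_{\theta_{\le k}}\mathcal L_k=\sum_{j>k}(r_j)_{\le k}.$$

On $S$ the first term vanishes, which proves (b). Taking block $k$ of this identity for each $k$ gives $\nabla F-g=\sum_jr_j$, which proves (a). ∎

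## D. Proof of Proposition 3.7

Write $h=g_{<K}$ and $p=\nabla_{\theta_{<K}}F=\epsilon_K+h$. Let $u_K$ be the direction used by the last module. Applying the descent lemma to each of the two moves,

$$F^+\le F+\langle p,d\rangle+\tfrac{L'}2\|d\|^2-\beta\|u_K\|^2.$$

Since $\|g_K\|^2\le2\|u_K\|^2+2L^2\|d\|^2$ and $2b\le\beta$, the last term is at most $-b\|g_K\|^2+2bL^2\|d\|^2$. Adding the nonnegative quantity $\alpha(\|p\|^2+\|g_K\|^2-\mu F)$ gives

$$F^+\le(1-\alpha\mu)F+\alpha\|p\|^2+\langle p,d\rangle-(b-\alpha)\|g_K\|^2+\big(\tfrac{L'}2+2bL^2\big)\|d\|^2.$$

With $v=d+2\alpha h$,

$$\begin{aligned}
\alpha\|p\|^2+\langle p,d\rangle&=\alpha\|\epsilon_K\|^2-\alpha\|h\|^2+\langle\epsilon_K+h,v\rangle\\
&\le(1+\tau)\alpha\|\epsilon_K\|^2-(1-\tau)\alpha\|h\|^2+\frac{\|v\|^2}{2\tau\alpha}.
\end{aligned}$$

If $v=0$, this holds with $\tau=0$ and without the last term. Substituting $\|g_K\|^2=\|g\|^2-\|h\|^2$ and $b-\alpha=(1+\tau)\alpha\sigma^2$ proves Eq. (6).

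Now let $K=2$. The first module runs gradient descent on $\mathcal L_1$, so $\sum_i\|g_1^{(i)}\|^2<\infty$. Fix $\tau>0$ and put $\sigma^2=(1+1/\tau)\rho^2$. Condition (a) then gives $\|\epsilon_2\|^2-\sigma^2\|g\|^2\le(1+\tau)\zeta^2$.

Choose $\alpha<1/\mu$ small enough that $b\le\beta/2$. Since $d=-\eta_1g_1$, Eq. (6) gives, for a constant $C$,

$$F^{(i+1)}\le(1-\alpha\mu)F^{(i)}+(1+\tau)^2\alpha\zeta^2+C\|g_1^{(i)}\|^2.$$

Hence $\limsup_iF^{(i)}\le(1+\tau)^2\zeta^2/\mu$ for every $\tau>0$. If $\zeta=0$, summing over $i$ proves summability. ∎

## E. Proof of Theorem 3.8

Any losses of the form $\mathcal L_k(\theta_{\le k})$ arise from a network with $x_k=(x_{k-1},\theta_k)$, so it suffices to specify the losses.

Put $q=\sqrt{1-\omega^2}$ and fix $N>T$ with $q^{2(N-T)}\le1/2$. Let $\psi(t)=1+\sin t$. Let $\chi(t)$ equal $1$ for $t\le0$, $\cos^2(\pi t)$ on $[0,\frac12]$, and $0$ for $t\ge\frac12$. For $x\in\mathbb R^N$, write $y_j=x_j/q^j$ and $y_0=1$, and define

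$$f(x)=\sum_{j=1}^Nq^{2j}\Big[\tfrac12(y_j-1)^2+\chi(y_{j-1})\psi(y_j)\Big],\qquad x^*=(q^j)_{j=1}^N.$$

**Lemma E.1.** *The function $f$ has the following properties.*

1. *$f\ge0=f(x^*)$, and $\nabla f$ is $48$-Lipschitz.*
2. *If $x_j=0$ for all $j>t$, then $\partial_jf(x)=0$ for all $j>t+1$.*
3. *$\|x-x^*\|\le(16/\omega)\|\nabla f(x)\|$ for all $x$.*

*Proof of Lemma E.1.* Omitting the last term when $j=N$,

$$\partial_jf=q^j\big[(y_j-1)+\chi(y_{j-1})\cos y_j+q^2\chi'(y_j)\psi(y_{j+1})\big]. \tag{17}$$

We have $0\le\psi\le2$, $0\le\chi\le1$, $-\pi\le\chi'\le0$, and $|\chi''|\le2\pi^2$ almost everywhere. Thus $f\ge0$, and $f(x^*)=0$ because $\chi(1)=0$. The Hessian is tridiagonal, with absolute row sums at most $2+4\pi^2+2\pi<48$. This proves property 1.

For property 2, if $y_{j-1}=y_j=0$, the bracket in Eq. (17) equals $-1+1+0=0$.

For property 3, let $J$ be the first index with $y_J<1/2$. If there is none, then $\nabla f=x-x^*$ and we are done. Otherwise, Eq. (17) gives:

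- $\partial_jf=x_j-x_j^*$ for $j<J$;
- $\partial_Jf\le-q^J/2$;
- $|\partial_jf-(x_j-x_j^*)|\le(1+2\pi)q^j$ for $j\ge J$.

Therefore

$$\|\nabla f-(x-x^*)\|\le\frac{(1+2\pi)q^J}{\omega}\le\frac{15}\omega\|\nabla f\|.$$

Property 3 follows because $\omega<1$. ∎

*Proof of Theorem 3.8.* Let $\theta_1\in\mathbb R^{N+T+1}$, and let $O$ be a matrix with orthonormal columns $o_1,\dots,o_N$, to be chosen below. Set

$$\mathcal L_k=\frac L{48}f(O^\top\theta_1)\quad(k<K),\qquad \mathcal L_K=\frac\mu4\|O^\top\theta_1-x^*\|^2.$$

Assumptions 3.1 and 3.2 hold. On $S$, every loss and every gradient vanishes, so (b) and (c) hold with $\zeta=0$. By Lemma E.1,

$$\|\nabla F\|\le\frac\mu2\cdot\frac{16}\omega\cdot\frac{48}L\|g\|=(\rho-1)\|g\|.$$

Hence $\|\epsilon_K\|\le\rho\|g\|$, which is (a).

We choose $O$ by the resisting-oracle argument of Nemirovski & Yudin (1983). For $t\le T$, once $\theta_1^{(t)}$ is known, choose a unit vector $o_{t+1}$ orthogonal to $o_1,\dots,o_t$ and to $\theta_1^{(0)},\dots,\theta_1^{(t)}$. After step $T$, choose the remaining columns orthogonal to all the iterates and to each other and the earlier columns.

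Then $O^\top\theta_1^{(t)}$ is supported on its first $t$ coordinates. By property 2, the value and gradient of $\mathcal L_1$ at $\theta_1^{(t)}$ depend only on $o_1,\dots,o_{t+1}$. The construction is therefore consistent with one fixed matrix $O$. Finally,

$$\frac{F^{(T)}}{F^{(0)}}\ge\frac{\sum_{j=T+1}^Nq^{2j}}{\sum_{j=1}^Nq^{2j}}=\frac{q^{2T}-q^{2N}}{1-q^{2N}}\ge\tfrac12q^{2T}.\qquad∎$$

## F. Proof of Proposition 3.9

**Part 1.** Let each $\theta_k$ be a scalar, let $\mathsf N$ be the $K\times K$ lower shift matrix, and put $H=\exp(4\mathsf N)$. This matrix is unit lower triangular, with $\|H\|,\|H^{-1}\|\le e^4$. Set

$$\mathcal L_k=\tfrac12(H\theta)_k^2\quad(k<K),\qquad \mathcal L_K=\tfrac12\|H\theta\|^2.$$

Then $g=H\theta$, $F=\frac12\|g\|^2$ and $S=\{0\}$. The assumptions hold with $L=e^8$, $\mu=2e^{-8}$, $\rho=1+e^4$ and $\zeta=0$.

Eq. (2) reads $u=g+(H-I)d$ with $d=-\eta u$, and $g^+=g+Hd=(1-\eta)u$. Hence

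$$g^+=m(\mathsf N)g,\qquad m(z)=\frac1{1+\nu e^{4z}},\qquad \nu=\frac\eta{1-\eta}.$$

Start from $g^{(0)}=(1,0,\dots,0)$. Then $g^{(t)}$ consists of the first $K$ Taylor coefficients of $m^t$.

On the closed unit disc, $m$ is analytic and $|m|\le(1-\nu e^4)^{-1}\le e^{110\nu}$. By Cauchy's estimate, every Taylor coefficient of $m^t$ has modulus at most $e^{110\nu t}$. At the imaginary point $z_0=\mathrm i\pi/4$, we have $m(z_0)=(1-\nu)^{-1}\ge e^\nu$. Splitting the Taylor series of $m^t$ at degree $K$ gives

$$e^{\nu t}\le\frac{\|g^{(t)}\|}{\sqrt{1-|z_0|^2}}+\frac{e^{110\nu t}|z_0|^K}{1-|z_0|}\le2\|g^{(t)}\|+4.7\,e^{110\nu t-0.24K}.$$

Take $t=\lceil K/(500\nu)\rceil\ge K/(1000\eta)$. Since $110\nu\le0.04$ and $K\ge125$, the last term is at most $5e^{-0.02K}\le1/2$. Hence $\|g^{(t)}\|\ge e^{K/500}/4$, which proves the claim.

**Part 2.** Take

$$\mathcal L_k=\tfrac\mu4\theta_1^2\quad(k<K),\qquad \mathcal L_K=\tfrac\mu4(\theta_1-2\zeta/\mu)^2.$$

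The assumptions hold with $\rho=0$. The origin is a fixed point of Eq. (2), and $F=\zeta^2/\mu$ there.

**Part 3.** Take

$$\mathcal L_1=\log(1+e^{-\theta_1}),\qquad \mathcal L_2=\tfrac14(\theta_1-\theta_2)^2,$$

so that $L=1$ and $\mu=2$. Since $\epsilon_2=-g_1-g_2$, condition (a) holds with $\rho=\sqrt2$ and $\zeta=0$.

Start at the origin. Each step increases $e^{\theta_1}$ by at most $2$, so $|g_1^{(i)}|\ge1/(2i+2)$. The difference $z=\theta_1-\theta_2\ge0$ satisfies

$$z^+=(1-\eta/2)(z+\eta|g_1|)\ge\eta|g_1|/2.$$

Therefore $F^{(i)}\ge\eta^2/(64i^2)$ for all $i\ge1$. ∎

## G. Others

**Limitations.**

1. Our results concern full gradients, and Assumption 3.3 is global. We do not prove that the SGR penalty enforces it.
2. The last-iterate floor in Eq. (3) carries the factor $M^{K+1}$. We obtain the exact floor $\zeta^2/\mu$ on average at every depth, and for the last iterate when $K=2$. The base $M$ is not claimed to be optimal.
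3. We do not know whether (b) with $\zeta=0$ implies (c) when the output loss only has a Lipschitz gradient. In general, a differentiable function need not be constant on a connected set of critical points (Whitney, 1935).
4. Theorem 3.8 is proved only for deterministic methods.
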